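\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\peq}{\stackrel{+}{=}}
\newcommand{\pleq}{\stackrel{+}{\leq}}
\newcommand{\pgeq}{\stackrel{+}{\geq}}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Post}{Postulate}

\title{Sharp bounds on the algorithmic dependence induced by\\
approximate additive noise models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive noise model from $X$ to $Y$ forces $P(Y)$ and $P(X|Y)$ to share
algorithmic information, which is evidence against the hypothesis
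$Y\rightarrow X$. Janzing and Steudel proved that, over $\Z_m$, this survives
a small dependence between $X$ and the residual $E$. Their theorem needs
$I(X:E)=O(\epsilon^2m^{-12})$, where $\epsilon$ is the precision to which
$P(Y)$ is described, and its bound falls more than $m$ bits short of the
complexity of $P(Y)$.

Here we determine the worst-case shortfall as a function of $I(X:E)$, up to a
constant factor and logarithmic terms. For densities bounded above and below
and for typical functions, we show that $I(X:E)\leq\epsilon/C$ already makes
the shortfall logarithmic, with $C$ independent of $m$. We also prove such a
bound for real-valued variables and the distribution of $Y$ on a bounded
interval. There the shortfall is logarithmic as well. In both cases the linear
dependence on $\epsilon$ is optimal.
\end{abstract}

\section{Approximate additive noise models and causal direction}

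Conditional independences cannot tell $X\rightarrow Y$ from $Y\rightarrow X$
when only these two variables are observed. Hoyer et al.~\cite{Hoyer} proposed
to prefer $X\rightarrow Y$ if some function $f$ leaves a residual $Y-f(X)$ that
is independent of $X$, while no function does so in the opposite direction.
Since true mechanisms need not be additive, one has to explain why a general
mechanism from $Y$ to $X$ should not produce this pattern by accident. An
explanation can be based on the following principle of Lemeire and Dirkx
\cite{LD} and Janzing and Sch\"olkopf \cite{JSch}.

\begin{Post}[independence of cause and mechanism]${}$\\ \label{post}
If $Y$ causes $X$, then the algorithmic mutual information $I(p_Y:p_{X|Y})$ is
negligible.
\end{Post}

Janzing and Steudel \cite{JS} showed that an additive noise model from $X$ to
$Y$ makes this quantity almost as large as the complexity of $p_Y$. Exact
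independence of a residual can never be confirmed, however. The force of the
argument therefore depends on how much dependence it tolerates.

\begin{Def}[$\eta$-approximate additive noise model]${}$\\
Let $Y$ take values in an abelian group. The distribution of $(X,Y)$ admits an
$\eta$-approximate additive noise model with function $f$ if $E:=Y-f(X)$
satisfies $I(X:E)\leq\eta$, where $I(X:E)$ is the Shannon mutual information.
\end{Def}

Let $m$ be prime, let $p(x,y)\geq\beta$ on $\Z_m^2$, and let $f$ be
non-constant. Write $K_\epsilon(p_Y)$ for the number of bits needed to describe
$p_Y$ up to relative entropy $\epsilon$. The main result of \cite{JS}
(Theorem~3 of the arXiv version) states that
\begin{equation}\label{old}
\eta\leq\frac{\beta^3\epsilon^2}{32\,m^6}
\quad\Longrightarrow\quad
I(p_Y:p_{X|Y})\pgeq K_\epsilon(p_Y)-m-2\log m-2K(\epsilon)\,.
\end{equation}
Because $\beta\leq m^{-2}$, the tolerance is below $\epsilon^2m^{-12}$. For
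real-valued variables, \cite{JS} proves a bound for exact, twice differentiable
models and discusses discretization informally. Other work treats the
non-existence of a backward model \cite{ZH,PJS,PMJS}, the consistency of the
inference method \cite{Kpotufe}, and algorithmic dependences in particular
parametric families \cite{JSS}. We are not aware of an earlier improvement of
(\ref{old}).

We will show, for the same distributions and for \emph{every} $\eta$, that
\begin{equation}\label{new}
I(p_Y:p_{X|Y})\pgeq K_\epsilon(p_Y)-C\Lambda-4\log m-K(\epsilon)\,,
\qquad
\Lambda:=m\log\Big(1+\sqrt{\frac{\eta}{m\beta\epsilon}}\,\Big),
\end{equation}
where $C$ is an absolute constant, and that $\Lambda$ is the correct order.
This implies (\ref{old}). Two further theorems give bounds in which the number
of values plays no role. They also apply to continuous variables.

Our starting point replaces the differential equation of \cite{JS} by an
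identity with an error term. Throughout, $\log$ has base two, while Shannon
information and the relative entropy $D$ are measured in nats. We set
\[
h(\xi):=\min(\xi^2,|\xi|)\,,\qquad \nu:=\ln p_E\,,\qquad
\tilde p(x,y):=p_X(x)\,p_E(y-f(x))\,,
\]
so that $D(p\|\tilde p)=I(X:E)$.

\begin{Lem}[approximate relation between marginal and conditional]${}$\\
\label{rel}
Let $p$ be a strictly positive density that admits an $\eta$-approximate
additive noise model, and let $u:=\ln p_Y$. Then
\begin{equation}\label{basic}
\ln p(x|y)=\ln p_X(x)+\nu(y-f(x))-u(y)+i(x,y)
\quad\text{with}\quad \int p\,h(i)\leq 3\eta\,.
\end{equation}
\end{Lem}

\begin{proof}
The identity holds with $i=\ln(p/\tilde p)$. For $\phi(\xi):=e^{-\xi}-1+\xi$ we
have $\int p\,\phi(i)=D(p\|\tilde p)\leq\eta$. Taylor's formula gives
$\phi(\xi)\geq\xi^2/3$ for $\xi\leq1$. Convexity gives
$\phi(\xi)\geq\xi\phi(1)\geq\xi/3$ for $\xi\geq1$. Hence $h\leq3\phi$.
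\end{proof}

Section~\ref{secAI} reduces our task to recovering $u$ approximately from the
left hand side of (\ref{basic}), using few extra bits. In particular we cannot
afford to describe $f$. Section~\ref{secFin} proves (\ref{new}) and
Section~\ref{secSharp} shows that it is sharp. Section~\ref{secCirc} recovers
$u$ with no extra bits by fitting circles to Fourier coefficients.
Section~\ref{secReal} treats real-valued variables.

\section{Algorithmic information shared by nearby objects}\label{secAI}

Let $K$ denote prefix complexity and $s^*$ a shortest program for the string
$s$. A plus sign above a relation means that it holds up to an additive
constant. We use the following standard facts \cite{LV,GTV}, all of which
remain true conditionally on a further string. The mutual information of two
strings is
\[
I(s:t):=K(s)-K(s|t^*)\peq K(s)+K(t)-K(s,t)\,.
\]
It obeys the data processing inequality $I(a:t)\pleq I(s:t)+K(a|s)$. The coding
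theorem states that $K(a)\pleq-\log w(a)$ for every lower semicomputable
$w\geq0$ with bounded sum. For probability densities we will use
\begin{equation}\label{std}
\|p-q\|_1^2\leq2D(p\|q)\,,\qquad
\|\sqrt p-\sqrt q\|_2^2\leq D(p\|q)\leq\int\frac{(p-q)^2}{q}\,.
\end{equation}

A \emph{description} of a (conditional) density is a program that specifies its
domain and approximates the density to any requested precision. On a
continuous domain, we only ask for rational step functions that approximate it
in $L^1$ on any requested bounded box. As in \cite{JS}, we assume throughout
that $p_Y$ and $p_{X|Y}$ are computable, i.e., that they have descriptions. The
precision $\epsilon\in(0,1]$ is always rational.

\begin{Def}[complexity and mutual information of densities]${}$\\
Let $K(p|z)$ be the minimum of $K(s|z)$ over all descriptions $s$ of $p$. Let
$t$ be a description of $p_{X|Y}$ of least complexity. Following \cite{JS}, set
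\[
I(p_Y:p_{X|Y}):=K(p_Y)-K(p_Y|t^*)\,,\qquad
K_\epsilon(p):=\min\{K(r|\epsilon):\ D(p\|r)<\epsilon\}\,.
\]
\end{Def}

Clearly $I(p_Y:p_{X|Y})\pleq K(p_{X|Y})$. If $s$ is a description of $p_Y$ of
least complexity, then
$I(p_Y:p_{X|Y})\geq I(s:t)\pgeq I(s:t|\epsilon)-K(\epsilon)$. Now suppose that
a string $a$ is computed from $(s,\epsilon)$, and that $a'$ is computed from
$(t,\epsilon)$ and a self-delimiting \emph{advice} string of length $\ell$.
Applying data processing twice gives
\begin{equation}\label{transfer}
I(p_Y:p_{X|Y})\pgeq I(a:a'|\epsilon)-\ell-K(\epsilon)\,.
\end{equation}

In our applications $a$ and $a'$ are two approximations of the same function.
The term $m$ in (\ref{old}) is the price of making them equal, at one bit per
coordinate. The next lemma shows that closeness is enough. It is a metric
variant of a theorem of Vereshchagin and Vit\'anyi \cite[Theorem~2]{VV}, with
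error terms that do not involve the lengths of the strings. Case and Lutz
\cite{CL} use a related coding argument for disjoint sets in Euclidean spaces
of fixed dimension.

\begin{Lem}[mutual information of neighbours]${}$\\ \label{near}
Let $d$ be a pseudometric, with values in $[0,\infty]$, on a decidable set of
strings. Assume that the relations $d\leq1$ and $d\leq2$ are decidable. Let
$d(a,a')\leq1$ and $J:=\min\{K(c):d(a,c)\leq3\}$.
\begin{enumerate}
\item[(a)] We have $I(a:a')\pgeq J-4\log J$.
\item[(b)] Let the strings be integer vectors and $d$ the maximum distance,
infinite for vectors of different lengths. If $a$ has length $m$, then
$I(a:a')\pgeq J-2\log m$.
\end{enumerate}
The same holds conditionally on $\epsilon$, in which case $d$ may depend on
$\epsilon$.
\end{Lem}

\begin{proof}
Put $\mm(b):=2^{-K(b)}$, $B(c):=\{b:d(b,c)\leq1\}$ and
$\mu(c):=\sum_{b\in B(c)}\mm(b)$. Let $k\geq1$ be the integer with
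$2^{-k}<\mu(a')\leq2^{1-k}$. We compare both $I(a:a')$ and $J$ with $k$.

Given a pair $(c,j)$, approximate the weights $2^{j-1}\mm(b)$, $b\in B(c)$,
from below, and stop if their sum is about to exceed one. For the pair $(a',k)$
this never happens. The coding theorem thus yields $K(a|a',k)\pleq K(a)-k$, and
hence
\begin{equation}\label{Ik}
I(a:a')\pgeq k-K(k|a'^*)\,.
\end{equation}
Next, for each level $j\geq1$, enumerate all $c$ with $\mu(c)>2^{-j}$. Keep $c$
if its distance from every string kept earlier at this level exceeds $2$. The
balls $B(c)$ of the strings kept at level $j$ are disjoint, so there are fewer
than $2^j$ of them. Some $c_0$ kept at level $k$ has $d(a',c_0)\leq2$, and
therefore $J\leq K(c_0)$.

(a) Specifying $k$ and the index of $c_0$ gives $J\pleq k+2\log k$. By
(\ref{Ik}), $I(a:a')\pgeq k-2\log k$. For $k\leq J$ the two bounds combine to
give the claim. For $k>J$ we use $k-2\log k\pgeq J-2\log J$.

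(b) The ball $B(a')$ has $3^m$ elements $b$, and each satisfies
$K(a')\pleq K(b)+2m$. Thus $\mm(a')\leq\mu(a')\leq2^{O(m)}\mm(a')$, which means
$|k-K(a')|=O(m)$. Since $a'^*$ determines $K(a')$ and $m$, ineq.~(\ref{Ik})
gives $I(a:a')\pgeq k-\log m$.

It remains to prove $K(c_0)\pleq k+\log m$. Write $m(b)$ for the length of the
vector $b$. Define $w_j(b):=\min(\mm(b),2^{-j})$ if $\mm(b)>2^{-j-1}3^{-m(b)}$,
and $w_j(b):=0$ otherwise. If $c$ is kept at level $j$, the elements of $B(c)$
with $w_j(b)=0$ contribute at most $2^{-j-1}$ to $\mu(c)$. Hence
$\sum_{b\in B(c)}w_j(b)\geq2^{-j-1}$. For fixed $b$, the levels with
$2^{-j}\leq\mm(b)$ contribute at most $2\mm(b)$ to $\sum_jw_j(b)$. At most
$2m(b)+2$ other levels contribute, each at most $\mm(b)$. Therefore
$\sum_jw_j(b)\leq6m(b)\mm(b)$, and disjointness gives
\[
\sum_j\ \sum_{c\text{ kept at level }j}\frac{2^{-j}}{m(c)}
\leq2\sum_b\sum_j\frac{w_j(b)}{m(b)}\leq12\,.
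\]
The coding theorem, applied to the weights on the left, completes the proof.
\end{proof}

\section{A bound for arbitrary dependence over finite fields}\label{secFin}

As in \cite{JS}, we will compare two values of $X$ and sum the resulting
differences along $\Z_m$. The errors accumulate in this sum. We allow them to
become large and send their partial sums as advice. The following lemma bounds
the cost. It uses the adaptive bisection that Birman and Solomjak \cite{BS}
introduced for Sobolev classes.

\begin{Lem}[encoding partial sums]${}$\\ \label{code}
Let $\sum_{j=0}^{m-1}h(\xi_j)\leq S$, let $0<\sigma\leq1$, and put
$R:=\sqrt{mS}/\sigma$. Given $m$ and $\sigma$, a self-delimiting string of
length $O(1+m\log(1+R/m))$ suffices to compute all sums
$\Xi_j:=\sum_{l<j}\xi_l$, $0\leq j\leq m$, with error at most $2\sigma$.
\end{Lem}

\begin{proof}
For a block $B$ of consecutive indices let $S_B:=\sum_{j\in B}h(\xi_j)$.
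Applying the Cauchy--Schwarz inequality to the terms with $|\xi_j|\leq1$ gives
\begin{equation}\label{CS}
\sum_{j\in B}|\xi_j|\leq\sqrt{|B|S_B}+S_B\,.
\end{equation}
Start with $\{0,\dots,m-1\}$. Recursively bisect, as evenly as possible, every
block with $|B|\geq2$ and $\sum_{j\in B}|\xi_j|>\sigma$. By (\ref{CS}), such a
block has $S_B>\sigma^2/(4|B|)$. If it has depth $l$, then $|B|\leq2m2^{-l}$.
So at most $\min(2^l,8R^22^{-l})$ blocks are bisected at depth $l$. Summing
over $l$ shows that the final partition has $n\leq\min(m,1+12R)$ blocks.

Encode the bisection tree with $2n-1$ bits. For each final block
$\{j,\dots,j'-1\}$, encode the integer
$z=\lfloor\Xi_{j'}/\sigma\rfloor-\lfloor\Xi_j/\sigma\rfloor$ with
$O(\log(2+|z|))$ bits. This determines $\Xi_m$, and $\Xi_j$ at the first index
of each block, to within $\sigma$. Inside a block, $\Xi_j$ differs from its
first value by at most $\sigma$.

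By (\ref{CS}), the numbers $|z|$ sum to at most $n+R+R^2/m$. By concavity, the
total length is
\[
O\Big(n\log\Big(3+\frac{R+R^2/m}{n}\Big)\Big)\,.
\]
For $R\leq m$ this is $O(n+R)=O(1+R)$, and $R\leq m\log(1+R/m)$. For $R>m$ we
use that the expression increases with $n$. At $n=m$ it is $O(m\log(1+R/m))$.
\end{proof}

We can now prove our main result.

\begin{Thm}[algorithmic dependence for every $\eta$]${}$\\ \label{main}
Let $m$ be prime and let $p(x,y)\geq\beta>0$ on $\Z_m^2$. If $p$ admits an
$\eta$-approximate additive noise model with non-constant $f$, then
\[
I(p_Y:p_{X|Y})\pgeq K_\epsilon(p_Y)
-C\,m\log\Big(1+\sqrt{\frac{\eta}{m\beta\epsilon}}\,\Big)-4\log m-K(\epsilon)\,.
\]
Both $C$ and the additive constant are independent of
$p,f,m,\beta,\eta,\epsilon$.
\end{Thm}

\begin{proof}
Choose $x_1$ with $\delta:=f(x_1)-f(0)\neq0$. For $j=0,\dots,m-1$ define
\[
k_j:=\ln p_{X|Y}(0|j\delta)-\ln p_{X|Y}(x_1|(j+1)\delta)\,,\qquad
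\xi_j:=i(x_1,(j+1)\delta)-i(0,j\delta)\,.
\]
The $2m$ arguments of $i$ are distinct, and $h(\xi-\xi')\leq4h(\xi)+4h(\xi')$.
Hence Lemma~\ref{rel} gives $\sum_jh(\xi_j)\leq12\eta/\beta=:S$.

When we insert (\ref{basic}) into $k_j$, the terms with $\nu$ cancel. What
remains is
\[
k_j=\alpha+u((j+1)\delta)-u(j\delta)-\xi_j\,,
\]
where $\alpha$ does not depend on $j$. Summing over all $j$ determines
$\alpha$. For $v:=u-u(0)$ we obtain
\begin{equation}\label{sum}
v(j\delta)=\sum_{l<j}k_l+\Xi_j-\frac jm\Big(\sum_{l<m}k_l+\Xi_m\Big)\,.
\end{equation}
Since $m$ is prime, the points $j\delta$ exhaust $\Z_m$.

Let $\tau:=\sqrt\epsilon/4$. The advice consists of $x_1$, $\delta$, and the
string from Lemma~\ref{code} with $\sigma=\tau/16$. Here $R/m$ is a constant
multiple of $\sqrt{\eta/(m\beta\epsilon)}$, so the advice has length
$\ell\pleq2\log m+C\Lambda$. By (\ref{sum}), the advice and $p_{X|Y}$ determine
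$v$ to within $\tau/4$. We can therefore compute from them a vector
$a'\in\Z^m$ with $\|a'-v/\tau\|_\infty<1$. From $p_Y$ we compute $a\in\Z^m$
with $\|a-v/\tau\|_\infty<1$. Both vectors are integral, so
$\|a-a'\|_\infty\leq1$.

Let $c\in\Z^m$ with $\|c-a\|_\infty\leq3$, and let $r\propto e^{\tau c}$. The
function $g:=\tau c-v$ takes values in an interval of length $8\tau$.
Hoeffding's lemma \cite{Hoeffding} states that
$\ln\Ex e^g-\Ex g\leq\lambda^2/8$ if $g$ ranges over an interval of length
$\lambda$. Thus
\[
D(p_Y\|r)=\ln\Ex e^{g(Y)}-\Ex g(Y)\leq8\tau^2=\epsilon/2\,,
\]
and $K_\epsilon(p_Y)\pleq K(c|\epsilon)$ for every such $c$.
Lemma~\ref{near}(b) yields $I(a:a'|\epsilon)\pgeq K_\epsilon(p_Y)-2\log m$, and
ineq.~(\ref{transfer}) finishes the proof.
\end{proof}

Since $\Lambda\leq2\sqrt{m\eta/(\beta\epsilon)}$, we obtain in particular:

\begin{Cor}[logarithmic loss]${}$\\ \label{logloss}
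If, in addition, $\eta\leq\beta\epsilon/m$, then
$I(p_Y:p_{X|Y})\pgeq K_\epsilon(p_Y)-4\log m-K(\epsilon)$.
\end{Cor}

Compared with (\ref{old}), the tolerance is larger by the factor
$32m^5/(\beta^2\epsilon)\geq32m^9/\epsilon$, and the loss of $m$ bits has
become logarithmic. The bound is thus informative even if $p_Y$ has much less
than one bit of complexity per value.

\section{Distributions that attain the bound}\label{secSharp}

To show that $\Lambda$ is needed, we construct many marginals that fit one
simple conditional. A counting argument shows that one of them is complex.

\begin{Lem}[complexity in separated families]${}$\\ \label{count}
Let $k,n\geq1$ and let $p_z$, $z\in\{0,\dots,k\}^n$, be densities with
$\|p_z-p_{z'}\|_1\geq60\sqrt\epsilon\,\|z-z'\|_1/n$. Then
$K_\epsilon(p_z)\geq\frac n2\log(k+1)$ for some $z$.
\end{Lem}

\begin{proof}
Suppose $D(p_z\|r)<\epsilon$ and $D(p_{z'}\|r)<\epsilon$. Then
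$\|p_z-p_{z'}\|_1<3\sqrt\epsilon$ by (\ref{std}), and so $\|z-z'\|_1\leq n/20$.
The number of integer vectors of $\ell_1$-norm at most $n/20$ is at most
\[
9^{n/20}\sum_{z\in\Z^n}9^{-\|z\|_1}=\big(9^{1/20}\cdot5/4\big)^n\leq2^{n/2}\,.
\]
Hence the family requires at least $(k+1)^{n/2}$ different densities $r$. The
claim follows from Kraft's inequality.
\end{proof}

In all examples below, $\theta$ denotes a rational number in
$[480\sqrt\epsilon,500\sqrt\epsilon]$.

\begin{Thm}[optimality of the loss $\Lambda$]${}$\\ \label{sharp}
There is an absolute constant $c>0$ with the following property. Let $m$ be
prime, $0<\beta\leq1/(2m^2)$ rational, $\epsilon\leq10^{-6}$ and
$0\leq\eta\leq m\beta$. Then some distribution that meets the assumptions of
Theorem~\ref{main} has
\[
K_\epsilon(p_Y)\pgeq c\Lambda\qquad\text{and}\qquad
I(p_Y:p_{X|Y})\pleq K(m,\beta)\,.
\]
\end{Thm}

\begin{proof}
The idea is to let $f$ differ from zero only at one rare value, and to let
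$p_Y$ vary slowly. Let $X$ be independent of $Y$, with $p_X(1)=2m\beta$ and all
other values equally likely. Let $f(1)=1$ and $f=0$ elsewhere. Then
$K(p_{X|Y})\pleq K(m,\beta)$, which proves the second inequality. Moreover,
$p(x,y)\geq\beta$ whenever $p_Y\geq1/(2m)$.

Let $w\leq m/2$ and $k$ be positive integers with $k\theta\leq1/2$. Choose
$n:=\lfloor m/(2w)\rfloor\geq m/(4w)$ disjoint blocks of $2w$ consecutive
points. On the positions within a block define
\[
\psi(j):=\min(j,w+1-j)/w\,,\qquad\psi(w+j):=-\psi(j)\qquad(1\leq j\leq w)\,.
\]
Then $|\psi|\leq1$, $\sum\psi=0$ and $\sum|\psi|\geq w/2$. For
$z\in\{0,\dots,k\}^n$, let $p_z$ equal $(1+\theta z_l\psi)/m$ on the $l$th
block and $1/m$ outside the blocks. We have $p_z\geq1/(2m)$ and
$\|p_z-p_{z'}\|_1\geq\theta\|z-z'\|_1/(8n)$. By Lemma~\ref{count} we can choose
$p_Y=p_z$ with
\begin{equation}\label{Klow}
K_\epsilon(p_Y)\geq\frac{m}{8w}\log(k+1)\,.
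\end{equation}
Adjacent values of $p_Y$ differ by at most $2\theta k/(wm)$. Using (\ref{std}),
\[
I(X:E)\leq\sum_xp_X(x)D(p_{E|x}\|p_Y)
=2m\beta\,D\big(p_Y(\cdot+1)\|p_Y\big)\leq16\,m\beta\,\theta^2k^2/w^2\,.
\]
This is at most $\eta$ if $k/w\leq\rho:=\sqrt{\eta/(m\beta)}/(4\theta)$.

If $\rho\geq1$, take $w=1$ and $k=\lfloor\rho\rfloor$. Then $k\theta\leq1/4$
because $\eta\leq m\beta$. If $4/m\leq\rho<1$, take $k=1$ and
$w=\lceil1/\rho\rceil\leq2/\rho\leq m/2$. Then $k\theta\leq1/2$ because
$\epsilon\leq10^{-6}$. In both cases (\ref{Klow}) is at least
$\frac m{32}\log(1+\rho)$. In the remaining case $m\log(1+\rho)\leq6$, and we
take $p_Y$ uniform. Finally $m\log(1+\rho)\geq\Lambda/2000$, since
$4\theta\leq2000\sqrt\epsilon$.
\end{proof}

If $\beta$ is a power of two, then $K(m,\beta)=O(\log m+\log\log(1/\beta))$. So
the largest possible value of $K_\epsilon(p_Y)-I(p_Y:p_{X|Y})$ has order
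$\Lambda$, apart from these terms and $K(\epsilon)$. At the endpoint
$\eta=m\beta$, the loss has already reached the order $m\log(1/\epsilon)$ of a
full table of probabilities.

\section{Bounds that do not depend on the number of values}\label{secCirc}

The function in Theorem~\ref{sharp} is almost constant. For functions whose
values are spread out, far more dependence can be tolerated.

Let $Y$ take values in a group $G$ that is a finite product of finite cyclic
groups or a torus. Let $X$ take values in a finite set or a cube. In this
section, densities, means $\Ex$, standard deviations $\sd$ and the $L^2$-norm
$\|\cdot\|$ refer to the uniform probability measures on these spaces. For a
character $\chi\neq1$ of $G$, eq.~(\ref{basic}) gives
\begin{equation}\label{fourier}
F_\chi(x):=\int\ln p(x|y)\,\overline{\chi(y)}\,dy
=-\hat u(\chi)+\hat\nu(\chi)\,\overline{\chi(f(x))}+N_\chi(x)\,,
\qquad\sum_\chi\|N_\chi\|^2\leq\|i\|^2\,.
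\end{equation}
As $x$ varies, the points $F_\chi(x)$ thus lie near a circle with centre
$-\hat u(\chi)$. These points depend on $p_{X|Y}$ only, and the centre can be
found without knowing $f$. We only need that the points do not lie near a line.

\begin{Def}[width and spread]${}$\\
The width of a complex function $F$ of $x$ is
$\omega(F):=\min_{|z|=1}\sd(\re zF)$. For $0<\gamma\leq1$, we call $f$
$\gamma$-spread if $\omega(\chi\circ f)\geq\gamma$ for all characters
$\chi\neq1$.
\end{Def}

Expanding the variance gives
$\omega(\chi\circ f)^2\geq\frac12-\frac12|\Ex\chi^2(f)|-|\Ex\chi(f)|^2$. For
odd $m$, a function $f:\Z_m\to\Z_m$ is therefore $\frac12$-spread if
$|\Ex\chi(f)|\leq1/4$ for all $\chi\neq1$. This holds for every permutation. By
Hoeffding's inequality and a union bound, it holds for all but an exponentially
small fraction of all functions. On a torus, the Riemann--Lebesgue lemma shows
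that $f$ is $\gamma$-spread for some $\gamma>0$ whenever it maps the uniform
distribution to one with a density.

Fitting a circle by minimizing the variance of the distances to its centre is
classical \cite{Chernov}. We need an error bound that is uniform in the radius,
because most radii $|\hat\nu(\chi)|$ are tiny. A penalty term provides this.

\begin{Lem}[finding the centre of a circle]${}$\\ \label{circle}
Let $F=c+\rho Z+N$ with $c,\rho\in\C$, $|Z|=1$ and $\omega(Z)\geq\gamma$. For
$c'\in\C$ put
\[
\Psi(c'):=\sd|F-c'|+\max\{0,\ \gamma|c'-\Ex F|-\omega(F)\}\,.
\]
Then
\[
\Psi(c)\leq3\|N\|\,,\qquad\gamma|c|\leq2\|F\|+2\|N\|\,,\qquad
\gamma|c'-c|\leq6\big(\Psi(c')+\|N\|\big)\,.
\]
\end{Lem}

\begin{proof}
Let $A:=|\rho|\,\omega(Z)$. Then $|\omega(F)-A|\leq\|N\|$ and
\begin{equation}\label{cent}
\gamma|c-\Ex F|\leq A+\|N\|\leq\omega(F)+2\|N\|\,.
\end{equation}
The first two claims follow, since $\sd|F-c|\leq\|N\|$ and both $|\Ex F|$ and
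$\omega(F)$ are at most $\|F\|$.

For the third, put $v:=c-c'$, $U:=|v+\rho Z|$ and $P:=\Psi(c')+\|N\|$. Then
$\sd U\leq P$. From $U^2=|v|^2+|\rho|^2+2\re(\bar v\rho Z)$ we get
$\sd(U^2)\geq2|v|A$. From $0\leq U\leq|v|+|\rho|$ we get
$\sd(U^2)\leq2(|v|+|\rho|)\sd U$. Hence
\[
|v|A\leq(|v|+|\rho|)P\,.
\]
If $|v|\leq|\rho|$, this gives $\gamma|v|\leq2P$. Otherwise it gives $A\leq2P$.
In that case $\gamma|c-\Ex F|\leq3P$ by (\ref{cent}), and
$\gamma|c'-\Ex F|\leq\Psi(c')+\omega(F)\leq P+A\leq3P$.
\end{proof}

The next lemma converts approximations in $L^2$ into mutual information. It
will also be used in Section~\ref{secReal}.

\begin{Lem}[from log-densities to mutual information]${}$\\ \label{L2}
For each integer $M$ there is an integer $C_M$ with the following property. Let
$v$ be a function with $|v|\leq M$, defined on $G$ or on a rational interval
with normalized Lebesgue measure. Let $\tilde q\propto e^v$, and let $q$ be a
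density with $D(q\|\tilde q)\leq\epsilon/4$. Let $a,a'$ be rational step
functions, computed as in (\ref{transfer}), within $L^2$-distance
$\sqrt\epsilon/C_M$ of $v$. Then, with an additive constant depending on $M$,
\[
I(p_Y:p_{X|Y})\pgeq K_\epsilon(q)-4\log K_\epsilon(q)-\ell-K(\epsilon)\,.
\]
\end{Lem}

\begin{proof}
For rational step functions define $d(a,c):=C_M\|a-c\|/(2\sqrt\epsilon)$, with
$d=\infty$ for different domains. Then $d(a,a')\leq1$. If $d(a,c)\leq3$, then
$\|c-v\|\leq7\sqrt\epsilon/C_M$. Truncating $c$ to $[-M,M]$ does not increase
this distance. After truncation let $r\propto e^c$. The exponential is
Lipschitz on $[-M,M]$, both normalizing constants are at least $e^{-M}$, and
$r\geq e^{-2M}$. Therefore
\[
\int\tilde q^2/r-1=\int(\tilde q-r)^2/r=O_M(\|c-v\|^2)<\epsilon/2
\]
if $C_M$ is large. By Jensen's inequality,
\[
D(q\|r)=2D(q\|\tilde q)+\int q\ln\frac{\tilde q^2}{qr}
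\leq\frac\epsilon2+\ln\int\frac{\tilde q^2}{r}<\epsilon\,.
\]
So $K_\epsilon(q)\pleq K(c|\epsilon)$ whenever $d(a,c)\leq3$. Now apply
Lemma~\ref{near}(a) and ineq.~(\ref{transfer}).
\end{proof}

\begin{Thm}[algorithmic dependence for spread functions]${}$\\ \label{free}
For each integer $L\geq1$ there is a constant $C$ with the following property.
Let $|\ln p(x,y)|\leq L$. Let $p$ admit an $\eta$-approximate additive noise
model with a $\gamma$-spread function, $\gamma$ rational. If
$\eta\leq\gamma^2\epsilon/C$, then
\[
I(p_Y:p_{X|Y})\pgeq K_\epsilon(p_Y)-4\log K_\epsilon(p_Y)-K(\epsilon)\,.
\]
The additive constant depends only on $L$ and $\gamma$.
\end{Thm}

\begin{proof}
The densities $p_X,p_Y,p_E$ take values in $[e^{-L},e^L]$. Hence $|i|\leq3L$
and $i^2\leq3L\,h(i)$, so that $\|i\|^2\leq9Le^L\eta$ by Lemma~\ref{rel}. Also
$|\ln p(x|y)|\leq2L$. A description of $p_{X|Y}$ therefore yields $\ln p(x|y)$,
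and each $F_\chi$, to any precision in $L^2$.

Fix a rational $\zeta>0$. By Parseval's identity we can compute a finite set
$\mathcal F$ of nontrivial characters such that the other nontrivial characters
satisfy $\sum4\|F_\chi\|^2\leq\zeta^2/2$. For these others put $c_\chi:=0$. For
$\chi\in\mathcal F$, consider the function $\Psi$ that belongs to $F_\chi$. It
is computable and $2$-Lipschitz, and the penalty confines its minimizers to a
computable disc. So we can compute a point $c_\chi$ at which $\Psi$ is as close
to its minimum as we wish. Applying Lemma~\ref{circle} to (\ref{fourier}), we
obtain for all $\chi\neq1$
\[
\gamma\,|c_\chi+\hat u(\chi)|\leq24\|N_\chi\|+\zeta_\chi
\qquad\text{with}\qquad\sum_\chi\zeta_\chi^2\leq\zeta^2\,.
\]
For $v:=u-\Ex u$ and $v':=-\re\sum_\chi c_\chi\chi$ it follows that
\begin{equation}\label{rec}
\gamma\|v'-v\|\leq24\|i\|+\zeta\leq72\sqrt{Le^L\eta}+\zeta\,.
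\end{equation}
If $C$ is large and $\zeta$ is small, we can thus compute, without advice, a
rational step function $a'$ within $\sqrt\epsilon/C_{2L}$ of $v$. Another one,
$a$, is computed directly from $p_Y$. Lemma~\ref{L2} with $q=\tilde q=p_Y$ and
$\ell=0$ gives the claim.
\end{proof}

For typical functions on $\Z_m$ and probabilities of order $m^{-2}$, the
tolerance has now risen from $\epsilon^2m^{-12}$ to a constant multiple of
$\epsilon$. It cannot rise further. Let $m$ be odd, let $X$ be uniform and
independent of $Y$, and let $f$ be the identity. Take $p_Y$ as in (\ref{Klow})
with $w=k=1$. Then $I(X:E)\leq\theta^2=O(\epsilon)$ and
$K_\epsilon(p_Y)\geq m/8$, whereas $I(p_Y:p_{X|Y})\pleq K(m)$.

The circles also sharpen the result for exact models, where
\cite[Theorem~2]{JS} loses $2\log m$ bits.

\begin{Cor}[no loss for exact models]${}$\\
Let $m$ be prime. Let $p$ be strictly positive on $\Z_m^2$ and admit an exact
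additive noise model whose function takes at least three values. Then
$I(p_Y:p_{X|Y})\peq K(p_Y)$, with a constant independent of $p$ and $m$.
\end{Cor}

\begin{proof}
Nontrivial characters of $\Z_m$ are injective, and three points on a circle are
not collinear. So each of the finitely many such functions is $\gamma$-spread
for a rational $\gamma>0$ that can be computed from $m$. On a finite set,
$\ln p(x|y)$ can be computed without knowing $L$. Since $i=0$, the first
inequality in (\ref{rec}) lets us compute $p_Y$ to any precision from
$p_{X|Y}$ alone.
\end{proof}

\section{Real-valued variables without discretization}\label{secReal}

On the real line $p_{X|Y}$ cannot determine $p_Y$. Multiplying $p_Y$ by
$e^{\lambda y}$ and normalizing preserves both the conditional and an exact
additive noise model. We show that a bounded number of real parameters accounts
for all such freedom, even in approximate models. Like the discretization in
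\cite{JS}, our statement concerns a bounded window. We write $p_Y^T$ for the
density of $Y$ given $|Y|\leq T$. Norms now refer to Lebesgue measure.

\begin{Def}[regular models]${}$\\
Let $T,L$ be positive integers and $V:=[-T-3,T+3]$. The triple $(p_X,f,p_E)$ is
$(T,L)$-regular if the following hold.
\begin{enumerate}
\item[(R1)] $|\ln p_X|\leq L$ on $[0,1]$.
\item[(R2)] $f$ maps $[0,1]$ into $[-1,1]$. The image under $f$ of Lebesgue
measure on $[0,1]$ is at least $1/L$ times Lebesgue measure on some interval of
length $1/L$.
\item[(R3)] $\nu\leq L$ on $\R$. On $V$, the function $\nu$ is absolutely
continuous, $\nu\geq-L$, and $\|\nu'\|_{L^2(V)}\leq L$. Moreover,
$2\nu(e)-\nu(e+T)-\nu(e-T)\geq1$ for $|e|\leq1$.
\end{enumerate}
\end{Def}

These conditions are mild. Suppose that $p_X$ is positive and continuous, that
$f$ is $C^1$ and non-constant, and that $p_E$ is positive, $C^1$ and vanishes
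at infinity. Then, after a rational affine change of $X$ and moving a constant
from $f$ to $E$, they hold for every large $T$ and a suitable $L$. The joint
density need be neither positive nor continuous.

Put $Q:=[0,1]\times[-T-2,T+2]$. We compare the true model with a candidate that
consists of a measurable $g:[0,1]\to[-1,1]$ and an absolutely continuous
$\nu_1$ on $V$ with
\begin{equation}\label{cand}
\|\nu_1'\|_{L^2(V)}\leq2L\,,\qquad
2\nu_1(e)-\nu_1(e+T)-\nu_1(e-T)\geq1/2\quad\text{for }|e|\leq1\,.
\end{equation}
The first condition implies
\begin{equation}\label{shift}
\|\nu_1(y-f(x))-\nu_1(y-g(x))\|_{L^2(Q)}\leq2L\|f-g\|_{L^2[0,1]}\,.
\end{equation}
By an \emph{$n$-cell} we mean an interval $[j/n,(j+1)/n]\subset[-T-1,T+1]$ with
$j\in\Z$. The next lemma shows that finitely many cell averages control the
whole marginal. The absorption step in its proof is of the kind used for
determining volume elements in fluid mechanics \cite{JT}.

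\begin{Lem}[finitely many averages suffice]${}$\\ \label{rigid}
There are integers $n$ and $C_1$, depending only on $T$ and $L$, with the
following property. Let $f$ satisfy (R2), let $g$ and $\nu_1$ be as above, and
let $\alpha,v,w$ be square integrable. Put
\[
H(x,y):=\alpha(x)+v(y-f(x))+\nu_1(y-f(x))-\nu_1(y-g(x))-w(y)\,.
\]
Suppose that $\|H\|_{L^2(Q)}\leq\delta$, and that the averages of $v$ and $w$
over all $n$-cells have modulus at most $\delta$. Then
$\|w\|_{L^2[-T,T]}\leq C_1\delta$.
\end{Lem}

\begin{proof}
Let $n$ be a multiple of $2L$. Put $A:=\|v\|_{L^2[-T-1,T+1]}$ and
$\Delta:=\delta+A/\sqrt n$. Implied constants depend on $T$ and $L$ but not on
$n$. Every interval in $[-T-1,T+1]$ consists of whole cells and at most two
pieces of length at most $1/n$. By the Cauchy--Schwarz inequality, the integral
of $v$ over such an interval is $O(\Delta)$.

We first show that $g$ is close to $f$. The function
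$\Phi(s):=\int_{-T}^T\sgn(y)\,\nu_1(y-s)\,dy$ satisfies
\[
\Phi'(s)=2\nu_1(-s)-\nu_1(T-s)-\nu_1(-T-s)\geq1/2\qquad(|s|\leq1)\,.
\]
Integrate $\sgn(y)H(x,y)$ over $|y|\leq T$. The term $\alpha(x)$ drops out, and
$v$ and $w$ contribute $O(\Delta)$. Hence
\[
\tfrac12|f(x)-g(x)|\leq|\Phi(f(x))-\Phi(g(x))|
=O\big(\Delta+\|H(x,\cdot)\|_{L^2[-T,T]}\big)\,.
\]
Both sides of (\ref{shift}) are therefore $O(\Delta)$. Integrating $H$ over
$y\in[0,1]$ now gives $\|\alpha\|_{L^2[0,1]}=O(\Delta)$. We conclude that
\begin{equation}\label{vw}
\|v(y-f(x))-w(y)\|_{L^2(Q)}=O(\Delta)\,.
\end{equation}

Next we bound $A$. Let $[s_0,s_0+1/L]\subset[-1,1]$ be the interval from (R2).
By (\ref{vw}),
\[
\int_{s_0}^{s_0+1/L}\int_{-T-2}^{T+2}|v(y-s)-w(y)|^2\,dy\,ds=O(\Delta^2)\,.
\]
Divide $[-T-1,T+1]$ into intervals $B=[e_0,e_0+\frac1{2L}]$, and let
$B':=B+s_0+\frac1{2L}$. For $e\in B$ and $y\in B'$ we have
$y-e\in[s_0,s_0+1/L]$ and $|y|\leq T+2$. Thus
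\[
\int_{B'}\int_B|v(e)-w(y)|^2\,de\,dy=O(\Delta^2)\,.
\]
The inner integral is at least $\int_B|v-v_B|^2$, where $v_B$ is the average of
$v$ over $B$. Since $B$ is a union of cells, $|v_B|\leq\delta$. Summing over the
$4L(T+1)$ intervals $B$ gives
\[
A\leq C_2\big(\delta+A/\sqrt n\big)
\]
with $C_2$ independent of $n$. Choose $n\geq4C_2^2$. Then $A$ and $\Delta$ are
$O(\delta)$, and (\ref{vw}) yields
$\|w\|_{L^2[-T,T]}\leq A+O(\Delta)=O(\delta)$.
\end{proof}

\begin{Thm}[approximate additive noise models on $\R^2$]${}$\\ \label{real}
For all $T,L$ there is a constant $C$ with the following property. Let the
density $p$ on $\R^2$ admit an $\eta$-approximate additive noise model such
that $(p_X,f,p_E)$ is $(T,L)$-regular. If $\eta\leq\epsilon/C$, then
\[
I(p_Y:p_{X|Y})\geq K_\epsilon(p_Y^T)-4\log K_\epsilon(p_Y^T)-C\log(2/\epsilon)
-K(\epsilon)\,.
\]
\end{Thm}

\begin{proof}
The idea is to search for any model that fits $p_{X|Y}$ and has the right cell
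averages. Let $\delta:=\sqrt\epsilon/C_0$, with a large integer $C_0=C_0(T,L)$
to be fixed below. Take $C$ so large that $4e^{3L}\sqrt\eta\leq\delta/4$.

Let $\tilde u:=\ln\tilde p_Y$. By (R1)--(R3), we have $-2L\leq\tilde u\leq L$
on $[-T-2,T+2]$. Hence
\[
\ln\tilde p(x|y)=\ln p_X(x)+\nu(y-f(x))-\tilde u(y)
\]
has modulus at most $4L$ on $Q$. Because $D(p_Y\|\tilde p_Y)\leq
D(p\|\tilde p)\leq\eta$, ineq.~(\ref{std}) gives
\[
\Big\|\sqrt{\tilde p_Y}\,\big(\sqrt{p_{X|Y}}-\sqrt{\tilde p_{X|Y}}\,\big)\Big\|_2
\leq\big\|\sqrt{\tilde p_Y}-\sqrt{p_Y}\big\|_2
+\big\|\sqrt p-\sqrt{\tilde p}\big\|_2\leq2\sqrt\eta\,.
\]
Let $\ln_M$ denote the logarithm truncated to $[-M,M]$. It is a
$2e^{M/2}$-Lipschitz function of the square root of its argument. With
$F:=\ln_{4L}p_{X|Y}$ we obtain
\begin{equation}\label{trunc}
\|F-\ln\tilde p_{X|Y}\|_{L^2(Q)}\leq\delta/4\,,\qquad
\|\ln_{2L}p_Y-\tilde u\|_{L^2[-T,T]}\leq\delta/4\,.
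\end{equation}
Both truncated logarithms can be computed to any precision in $L^2$ from the
respective descriptions.

Let $n$ be as in Lemma~\ref{rigid}. The advice lists the averages of $\nu$ and
$\tilde u$ over all $n$-cells to within $\delta/4$. Its length is
$\ell=O(\log(2/\delta))$. Given the advice and $p_{X|Y}$, we search for rational
step functions $\alpha_1,u_1,g$ with $|g|\leq1$ and a rational piecewise linear
function $\nu_1$ satisfying (\ref{cand}), such that
\[
\|F(x,y)-\alpha_1(x)-\nu_1(y-g(x))+u_1(y)\|_{L^2(Q)}<\delta/2
\]
and the cell averages of $\nu_1$ and $u_1$ differ from the advice by less than
$\delta/2$.

These conditions are semidecidable. They can also be met. Indeed, let
$\alpha_1,u_1,g$ be close to $\ln p_X,\tilde u,f$ in $L^2$, and let $\nu_1$ be
uniformly close to $\nu$ with $\nu_1'$ close to $\nu'$ in $L^2$. Then (R3),
(\ref{shift}) and (\ref{trunc}) give all the conditions. So the search
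terminates.

Whichever candidate is found, the functions $\alpha:=\ln p_X-\alpha_1$,
$v:=\nu-\nu_1$ and $w:=\tilde u-u_1$ satisfy the assumptions of
Lemma~\ref{rigid}. The restriction $a'$ of $u_1$ to $[-T,T]$ is therefore
within $C_1\delta$ of $\tilde u$. By (\ref{trunc}), we can compute from $p_Y$ a
rational step function $a$ within $\delta$ of $\tilde u$. Fix $C_0$ so that
both errors are at most $\sqrt\epsilon/C_{2L}$, with $C_{2L}$ from
Lemma~\ref{L2}.

Finally, let $\tilde q\propto e^{\tilde u}$ on $[-T,T]$. The chain rule for
relative entropy gives $P(|Y|\leq T)\,D(p_Y^T\|\tilde q)\leq\eta$. By
(\ref{std}), $\sqrt{P(|Y|\leq T)}\geq e^{-L}-\sqrt\eta\geq e^{-L}/2$. Hence
$D(p_Y^T\|\tilde q)\leq\epsilon/4$, and Lemma~\ref{L2} applies to $\tilde u$
and $q=p_Y^T$. Enlarging $C$ absorbs $\ell$ and the additive constant.
\end{proof}

The bound is informative as soon as $K_\epsilon(p_Y^T)$ grows faster than
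$\log(1/\epsilon)$, that is, faster than in a smooth parametric family. Nothing
is paid for the complexity of $f$, $p_X$ or $p_E$.

Both orders in $\epsilon$ are optimal. To see this, let $X=Y+N$ with $N$
standard normal and independent of $Y$, and let $f(x)=x/2$. The conditional is
fixed, so $I(p_Y:p_{X|Y})\pleq0$ for every $p_Y$.

First let $Y$ be normal with variance one and rational mean $\mu\in[0,1]$. This
is the Gaussian case discussed in \cite{JS}. The model is exact, and it is
$(T,L)$-regular with $L$ depending only on $T$. The derivative of the mean of
$p_Y^T$ with respect to $\mu$ is the variance of $p_Y^T$, which is bounded away
from zero. So the $L^1$-distance between two such densities is at least a
constant times $|\mu-\mu'|$. Lemma~\ref{count} with $n=1$ gives a $\mu$ with
$K_\epsilon(p_Y^T)\geq\frac14\log(1/\epsilon)-O(1)$. A loss of order
$\log(1/\epsilon)$ is thus unavoidable.

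Next let $\varphi$ be the standard normal density and $z\in\{0,1\}^n$. Put
$p_Y(y):=\varphi(y)(1+\theta z_l\sgn y)$ for $(l-1)/n<|y|\leq l/n$, and
$p_Y:=\varphi$ for $|y|>1$. Since $\varphi$ makes $X$ and $E$ independent,
$I(X:E)\leq D(p_Y\|\varphi)\leq\theta^2=O(\epsilon)$. The densities of $X$ and
of $E=(Y-N)/2$ are within a factor $1\pm\theta$ of the Gaussian ones, and
$p_E'$ is bounded by an absolute constant. For $\theta\leq1/5$ the model is
therefore regular, uniformly in $n$ and $z$. Yet Lemma~\ref{count} gives a $z$
with $K_\epsilon(p_Y^T)\geq n/2$, and $n$ is arbitrary. Hence the condition
$\eta\leq\epsilon/C$ can be relaxed by at most a constant factor.

\section{Conclusions}

The conflict between an additive noise model from $X$ to $Y$ and the hypothesis
$Y\rightarrow X$ under Postulate~\ref{post} is stable under dependence of the
residual. Over $\Z_m$ we have found the order of the worst-case loss of shared
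information. For spread functions, and for regular models on the real line, the
marginal shares almost all of its complexity with the conditional down to a
precision proportional to $I(X:E)$. Our examples show that detail on a finer
scale need not be shared.

We have not optimized the constants, nor the terms $4\log m$ and
$4\log K_\epsilon$. The constants in Theorems~\ref{free} and \ref{real} depend
on bounds for the densities, and in Theorem~\ref{real} also on the window. It
remains open which tail conditions allow the window to be removed at the same
rates.

\end{document}
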